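# Computing the Joint Effect of Multiple Cost Changes on Directed Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single upper tolerance records the effect of removing one element from a minimization problem, and all these values can be stored in advance. Storing the effect of every set of $k$ elements needs a polynomial amount of space whose degree grows with $k$. We show that this growth can be avoided for the Shortest Path Problem in a directed graph with $n$ vertices. For every $k\le(\log n)^{2/5}$ there is a table of $O(n^8)$ words from which the exact optimal cost between any two vertices, after any $k$ arcs have been removed or given new costs, can be computed deterministically in time $n^{o(1)}$. The costs are real numbers, and the cost function may be of type sum, product or maximum. For sums we exclude negative cycles, and for products cycles of cost below $1$. Building the table takes time $n^{O(k)}$. Comparable results were known for undirected graphs, and for directed graphs with $k\le2$. We also give two applications to the computation of tolerances.

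*Keywords:* Sensitivity analysis, Set tolerance, Shortest path, Distance sensitivity oracle, Sunflower

## 1. Introduction

Sensitivity analysis studies how the optimum of a problem reacts to changes in its data. For one element, the reaction is described by its *single tolerance* [11, 15]. If the cost function is a sum, the single upper tolerance of an element equals the increase in the optimal cost caused by its removal. Such values can be computed once and looked up whenever an algorithm needs them.

Jäger and Turkensteen [13] extended this theory to sets of elements. They pointed out the need for a tool that evaluates the joint removal or inclusion of several elements, and they asked how the computational effort depends on the cardinality $k$ of the set. General methods for set tolerances solve up to $2^k$ modified instances [12]. The alternative is to solve all modified instances in advance, but their number is a polynomial whose degree grows with $k$.

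For the Shortest Path Problem (SPP), a tool of this kind is called a *distance sensitivity oracle*. For directed graphs, tables of nearly quadratic size with at most logarithmic query time are known for one removal [6] and for two removals [8]. For undirected graphs, Duan and Ren [9] handle any number $k$ of removals with a table of size $O(kn^4)$ and query time $k^{O(k)}$; see also [7]. Their method relies on the fact that, after $k$ removals, a shortest path consists of $k+1$ original shortest paths and $k$ edges [1]. This fact fails for directed graphs. The oracles for directed graphs and general $k$ [3, 16] need at least linear time per query, as do recent oracles for minimum cost matchings and factors [5]. We know of no earlier oracle for directed graphs that has query time $n^{o(1)}$ for every fixed $k$ and polynomial size with an exponent independent of $k$.

This work constructs such an oracle. The following results hold for $k\le(\log n)^{2/5}$, with no negative cycle (for sums) and no cycle of cost below $1$ (for products) before or after the changes:

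- One table of $O(n^8)$ words, built in time $n^{O(k)}$, serves all pairs of vertices and all changes to at most $k$ arcs, including removals.
- The exact new optimal cost is computed from the table in time $2^{O(k^{2/5}(\log n)^{4/5}(\log\log n)^{1/5})}=n^{o(1)}$. This holds for each of the three types of cost functions in [13].
- For sums, the same time suffices for set upper tolerances in the changed SPP instance, if at most $k$ arcs are involved in total. It also suffices for single tolerances of the Linear Assignment Problem (LAP) after at most $k$ cost increases outside an optimal assignment.

Our search trees are inspired by the fault-tolerant trees of Chechik et al. [4], and the idea of splitting the unknown path at vertices supplied by a table appears in [9]. Arguments about triples of directed shortest paths were used by Bodwin [2]. The new ingredient is that three searches which meet the same removed arcs from different directions nearly determine each other, so all such searches can be stored. The sunflower lemma then shows that a small set of splitting vertices takes care of all other searches.

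Section 2 fixes the notation, and Section 3 illustrates the difficulties. Section 4 describes how optimal paths can intersect. Sections 5 and 6 introduce the searches and the table. Section 7 contains the query algorithm, the main theorem and the applications, and Section 8 lists open questions.

## 2. Notations and Definitions

### 2.1. Shortest Path Problems

Let $G=(V,\mathcal E)$ be a directed graph with $n$ vertices, without loops or parallel arcs, and let $c:\mathcal E\to\mathbb R$. A *path* is a simple directed path with at least one arc. We regard a path $P$ as a sequence of arcs and denote their number by $|P|$. A *subpath* is a nonempty contiguous part of this sequence.

As in [13], the cost $f_c(P)$ of a path or walk is the sum, the product or the maximum of its arc costs. We speak of type $\sum$, $\prod$ or MAX. An instance is *admissible* in the following cases:

- The type is $\sum$, and every cycle has cost at least $0$.
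- The type is $\prod$, all arc costs are positive, and every cycle has cost at least $1$.
- The type is MAX.

In an admissible instance, deleting a cycle from a walk does not increase its cost. All instances below are admissible.

We use a random access machine in which a word holds a real number or an integer of $O(\log n)$ bits. Arithmetic operations and comparisons take unit time. Logarithms are to base $2$.

### 2.2. Replacement Paths

Number the arcs in nondecreasing order of cost, and let $w(P)$ be the sum of $2^j$ over the numbers $j$ of the arcs of $P$. For paths with the same endpoints, write $P\prec Q$ if $(f_c(P),w(P))$ is lexicographically smaller than $(f_c(Q),w(Q))$. This is a total order. For type MAX it coincides with the order given by $w$ alone.

Throughout, $E=\{e_1,e_2,\dots\}$ denotes a set of at most $k$ arcs in a fixed order. If $G-E$ contains a path from $u$ to $v$, let $P_E(u,v)$ be the first such path with respect to $\prec$. We call it a *replacement path*, and we denote the set of all replacement paths, over all $E,u,v$, by $\mathcal R$.

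**Lemma 1.** *The subpath of $P_E(u,v)$ from $x$ to $y$ equals $P_E(x,y)$. In particular, $\mathcal R$ is closed under taking subpaths.*

**Proof:** Otherwise, substitute $P_E(x,y)$ for this subpath and delete cycles from the resulting walk. For types $\sum$ and $\prod$, each of these operations decreases $(f_c,w)$ lexicographically. For type MAX, each decreases $w$. We obtain a path in $G-E$ that precedes $P_E(u,v)$, a contradiction. □

### 2.3. Parameters and Sunflowers

Let $1\le k\le(\log n)^{2/5}$. All asymptotic estimates are uniform in $k$, and we assume that $n$ exceeds a suitable absolute constant. Define

$$L:=\left\lfloor\left(\frac{\log n}{k^2\log\log n}\right)^{1/5}\right\rfloor,\qquad M:=kL(L+1),\qquad \lambda:=\lceil\log n\rceil,$$

$$N:=\lceil n^{1/L}\rceil,\qquad \Gamma:=\lceil n^{1/(2M)}\rceil,\qquad h:=3(2k+1)^3.$$

Then $L\to\infty$, and $k,h,M,\lambda$ are bounded by a fixed power of $\log n$. Since $M^2\log\log n\le4k^2L^4\log\log n\le(4\log n)/L$, it holds that:

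$$(\log n)^{O(M^2)}=n^{O(1/L)}=n^{o(1)}.\tag{1}$$

Three sets form a *sunflower* if their pairwise intersections are equal. We need the following result of Erdős and Rado [10].

**Theorem 1.** *Among more than $p!\,2^p$ distinct sets of cardinality $p$, some three form a sunflower.*

## 3. Motivating Examples

All examples are of type $\sum$. The first shows that a joint effect may be invisible in every proper subset.

**Example 1.** Take a path $P=(v_0,\dots,v_m)$ whose arcs cost $4$. For $j=1,\dots,k$, add new vertices $x_j,y_j$, the arc $e_j=(x_j,y_j)$, and all arcs $(v_i,x_j)$ and $(y_j,v_i)$, each of cost $1$.

The optimal cost from $v_0$ to $v_m$ is $3$ as long as some $e_j$ remains. It is $4m$ once all of them are removed. No subpath of $P$ is optimal before the last removal.

Here it would suffice to store the single exceptional path $P$. In general, however, there are too many replacement paths to store.

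**Example 2.** Take a path with $m$ arcs of cost $1$, and give each arc a detour of cost $2$ through a new vertex. Removing $k$ arcs of the path yields $\binom mk$ different optimal paths. Each of them splits into at most $2k+1$ pieces from a collection of size $O(m^2)$.

Our algorithm combines both remedies: it stores some paths and splits the others. The last example shows why Section 4 has to consider three paths at a time.

**Example 3.** Take arcs $(a_i,b_i)$ for $i=1,\dots,m$, and arcs $(b_i,a_{i+1})$ and $(b_{i+1},a_i)$ for $i<m$, all of cost $1$. The shortest paths from $a_1$ to $b_m$ and from $a_m$ to $b_1$ have $m$ maximal common subpaths, which they traverse in opposite orders.

## 4. Common Arcs of Replacement Paths

In this section we show that the behavior in Example 3 requires opposite orders. We then use the fact that three orders cannot be pairwise opposite.

**Lemma 2.** *Let $P,Q\in\mathcal R$, and let the arcs $z_1,\dots,z_r$ occur in this order on both paths. If no two of these arcs lie on a common subpath of $P$ and $Q$, then $r\le2k+1$.*

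**Proof:** Let $P$ and $Q$ be replacement paths for $E$ and $E'$, respectively. For $j<r$, let $P_j$ and $Q_j$ be their subpaths beginning with $z_j$ and ending with $z_{j+1}$. By assumption, $P_j\ne Q_j$.

If $P_j\prec Q_j$, then $P_j$ contains an arc of $E'$, by Lemma 1. This arc is not on $Q$, so it is neither $z_j$ nor $z_{j+1}$. Hence different indices $j$ give different arcs of $E'$, and $P_j\prec Q_j$ holds for at most $k$ indices. By symmetry, $Q_j\prec P_j$ holds for at most $k$ indices. Thus $r-1\le2k$. □

**Lemma 3.** *Let $P_1,P_2,P_3\in\mathcal R$. There is a list of at most $h$ paths, each a maximal common subpath of two of $P_1,P_2,P_3$, that covers all arcs common to the three paths.*

**Proof:** Let $Z$ be an inclusion-maximal set of arcs common to all three paths such that no two arcs of $Z$ lie on a common subpath of two of the paths. For $z\in Z$ and $1\le a<b\le3$, let $\rho_{ab}(z)$ be the largest length of a sequence in $Z$ that ends with $z$ and occurs in the same order on $P_a$ and $P_b$. By Lemma 2, $1\le\rho_{ab}(z)\le2k+1$.

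Any two arcs $z\ne z'$ of $Z$ occur in the same order on two of the paths, say $P_a$ and $P_b$. Then $\rho_{ab}(z)\ne\rho_{ab}(z')$. So the map $z\mapsto(\rho_{12}(z),\rho_{13}(z),\rho_{23}(z))$ is injective, and $|Z|\le(2k+1)^3$.

For each $z\in Z$ and each of the three pairs of paths, list the maximal common subpath containing $z$. Because $Z$ is maximal, these paths cover all common arcs. □

We fix one such list for every triple of replacement paths.

## 5. Search Records

This section describes a search for $P_E(u,v)$. The search repeatedly proposes a path, finds an arc of $E$ on it, and excludes all paths that overlap substantially with a region around this arc.

A path $P$ is *thin* on a path $J$ if every common subpath of $P$ and $J$ has at most $|J|/N$ arcs. Subpaths of $P$ are then thin on $J$ as well.

Let $S$ be a path, $e\in S$ and $0\le d\le\lambda$. Starting at its beginning, cut $S$ into *$d$-blocks* of $2^d$ arcs, where the last block may be shorter. Let $S[e,d]$ be the $d$-block containing $e$. Thus $S[e,0]$ is the arc $e$, and $S[e,\lambda]=S$.

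For an integer $r\ge0$, the *ball* $B(S,e,r)$ is the subpath formed by the arcs whose position on $S$ differs from that of $e$ by at most $r$. If two paths have the same ball of radius $r$ around $e$, then their smaller balls around $e$ also agree.

A *record* $\omega$ consists of two distinct vertices $u,v$ and a sequence of *steps* $(i,S,d,I)$. Here $1\le i\le k$, $S\in\mathcal R$, and $I$ is a $d$-block of $S$. The record without steps is the *root* for $(u,v)$. A record has the following associated data:

- Its *candidate* $Q(\omega)$ is the $\prec$-first path in $\mathcal R$ from $u$ to $v$ that is thin on the block $I$ of every step. The candidate need not exist.
- Each index $i$ has a *state* of the form $()$, $(J)$ or $(J,J')$, where $J,J'\in\mathcal R$. At the root, all states are $()$.
- If the candidate exists, each index $i$ has a list of *options*. In state $()$ or $(J)$, the only option is $Q(\omega)$. In state $(J,J')$, the options are the paths listed by Lemma 3 for $J,J',Q(\omega)$.

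For an ordered set $E$, we define *$E$-records* inductively. Every root is an $E$-record. Let $\omega$ be an $E$-record whose candidate exists and meets $E$. Let $i$ be the smallest index with $e_i\in Q(\omega)$, and let $S$ be the first option for $i$ that contains $e_i$. For each $d\in\{0,\dots,\lambda\}$, appending the step $(i,S,d,I)$ with $I:=S[e_i,d]$ gives an $E$-record, called a *child* of $\omega$. The state of $i$ changes as follows, and all other states are kept:

| Old state | Condition | New state |
|---|---|---|
| $()$ | none | $(I)$ |
| $(J)$ | none | $(J,I)$ |
| $(J,J')$ | $S$ is a subpath of $J$ | $(I)$ |
| $(J,J')$ | $S$ is not a subpath of $J$ | $(J,I)$ |

All paths in the state of $i$ contain $e_i$. Hence the option $S$ exists, by Lemma 3. From now on, "record" means an $E$-record for some $E$. The candidate, the states and the options are determined by the record alone, without knowledge of $E$.

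**Lemma 4.** *Every record has at most $M$ steps.*

**Proof:** Fix an index $i$. In state $(J,J')$, the path $J'$ is thin on $J$. Indeed, it is a subpath either of a candidate chosen after $J$ was recorded or of the previous $J'$. The current candidate $Q$ is thin on both $J$ and $J'$. Consider a step taken from this state.

**Case 1:** $S$ is a subpath of $J$.

Then $S$ is also a subpath of $J'$ or of $Q$. Hence $|I|\le|S|\le|J|/N$.

**Case 2:** $S$ is not a subpath of $J$.

Then $S$ is a common subpath of $J'$ and $Q$. Hence $|I|\le|S|\le|J'|/N$.

Every path has between $1$ and $n-1$ arcs, and $N^L\ge n$. Therefore at most $L$ steps set the first component of the state. While the first component stays fixed, at most $L$ steps set the second. This gives at most $L(L+1)$ steps for each index. □

A step $(i,S,d,I)$ of an $E$-record is *proper* if $d<\lambda$. The *window* of a proper step is the ball $B(S,e_i,2^{d+1})$.

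The next lemma shows that some record finds $P_E(u,v)$, and that this path runs through a substantial part of each of its windows.

**Lemma 5.** *Let $P=P_E(u,v)$. There is an $E$-record $\omega$ for $(u,v)$ with the following properties:*

a) $Q(\omega)=P$.

b) *For each proper step $(i,S,d,I)$, the path $P$ and the window of the step have a common subpath with more than $2^d/N$ arcs.*

**Proof:** Start at the root. Whenever the current record has children, choose the largest $d$ for which $P$ is thin on $S[e_i,d]$. Such a $d$ exists, because $e_i\notin P$ makes $d=0$ possible.

Since $P$ is thin on all chosen blocks, the candidate always exists and equals or precedes $P$. By Lemma 4, we reach a record without children. Its candidate avoids $E$ and therefore equals $P$. This proves a).

For a proper step, $P$ is not thin on $K:=S[e_i,d+1]$. In particular, $K\ne I$. So $K$ consists of two $d$-blocks, and $|K|>2^d$. Thus $P$ and $K$ have a common subpath with more than $2^d/N$ arcs. As $K$ is contained in the window, b) follows. □

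## 6. The Table

There may be too many records to store. In this section we select some of them and bound their number.

The *pattern* of a record is the sequence of the pairs $(i,d)$ of its steps. Fix $E$. Two $E$-records with the same pattern are *apart* if their windows differ at every proper step. The two records may belong to different pairs of vertices.

Define the radii $r_a:=\Gamma^a-1$ for $a=0,\dots,2M$. Then $B(S,e,r_0)$ is the arc $e$, and $B(S,e,r_{2M})=S$. The *signature* of an $E$-record with steps $(i_j,S_j,d_j,I_j)$, $j=1,\dots,\ell$, is the set

$$\bigl\{\,(j,\,a,\,B(S_j,e_{i_j},r_a))\ \bigm|\ 1\le j\le \ell,\ 1\le a\le2M\,\bigr\}.$$

A *trio* is an ordered triple of $E$-records with the same pattern that are pairwise apart and whose signatures form a sunflower. The last condition says that, for each $j$ and $a$, the three balls are either all equal or pairwise different.

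A record is *tabulated* if it belongs to a trio for some $E$. Deleting the last step from all members of a trio gives a trio, so the parent of a tabulated record is tabulated. Moreover, three copies of a record without proper steps form a trio. Hence all such records, including all roots, are tabulated.

**Theorem 2.** *There are at most $n^{13/2+o(1)}$ tabulated records.*

**Proof:** We count the triples of records that form a trio for some $E$. There are at most $n^6$ triples of roots. Consider a fixed trio. We bound the number of ways, over all $E$, in which one further step in each member can give a trio.

There are at most $k(\lambda+1)$ choices for the common pair $(i,d)$, and at most $h^3$ choices for the three options $S,S',S''$. Fix these choices. If $d=\lambda$, the three new blocks are determined. So let $d<\lambda$.

Let $a$ be the largest index for which the balls of radius $r_a$ around $e_i$ on $S,S',S''$ are all equal. The three windows differ, so

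$$a<2M\qquad\text{and}\qquad r_a<2^{d+1}.\tag{2}$$

By the sunflower condition, the balls of radius $r_{a+1}$ are pairwise different. There are at most $2M$ choices for $a$, and we fix one.

Let $Z$ be the set of all arcs common to $S,S',S''$ around which the three balls of radius $r_a$ are equal and the three balls of radius $r_{a+1}$ are pairwise different. The set $Z$ depends only on the choices made so far, and $e_i\in Z$.

Apply Lemma 3 to $S,S',S''$. Each $z\in Z$ lies on a listed path $T$, which is a common subpath of two of the three paths. If $T$ had $r_{a+1}$ arcs on each side of $z$, these two paths would have the same ball of radius $r_{a+1}$ around $z$. Hence $z$ is among the first or the last $r_{a+1}$ arcs of $T$. Since $r_{a+1}<\Gamma(r_a+1)$, the set $Z$ is covered by at most $2h\Gamma$ subpaths of the listed paths, each with at most $r_a+1$ arcs. Fix such a cover. In each of its members that meets $Z$, fix one arc of $Z$.

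Choose a member that contains $e_i$, and let $z$ be its fixed arc. Then $e_i$ lies in the ball of radius $r_a$ around $z$ on one of $S,S',S''$. Because $z\in Z$, this ball is the same on all three paths. By Eq. (2), it meets at most five $d$-blocks of each path. This leaves at most $5^3$ choices for the three new blocks.

Consequently, the number of extensions is at most

$$X:=k(\lambda+1)\cdot h^3\cdot2M\cdot2h\Gamma\cdot5^3=\Gamma\,(\log n)^{O(1)}.$$

By Lemma 4, there are at most $2n^6X^M$ trios. Since $\Gamma^M\le2^Mn^{1/2}$, the claim follows from Eq. (1). □

The *table* contains the arc costs of $G$ and a pointer to each root. For each tabulated record that has a candidate, it also contains:

- the candidate, its cost, and all options;
- for each of these paths, arrays giving the vertex at each position and the position of each vertex;
- for each subpath of these paths whose number of arcs is a power of $2$, an integer name, where two subpaths anywhere in the table have the same name exactly if they are equal (cf. [14]);
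- for each index, option, value of $d$ and $d$-block, a pointer to the corresponding extended record if that record is tabulated.

**Lemma 6.** *The following statements hold:*

a) *The table has $O(n^8)$ words and can be built in time $n^{O(k)}$.*

b) *Given $E$ and a tabulated $E$-record, one can find its children and their new windows, and decide which children are tabulated, in time $(\log n)^{O(1)}$. Two windows can be compared within the same time.*

**Proof:**

a) A record has at most $kh$ options and needs $n(\log n)^{O(1)}$ words. By Theorem 2, the total is $n^{15/2+o(1)}=O(n^8)$.

There are $n^{O(k)}$ ordered sets $E$, so $\mathcal R$ can be listed in time $n^{O(k)}$ by shortest path computations. Each $E$ has at most $2n^2(\lambda+1)^M\le n^3$ records. Their candidates are found by scanning $\mathcal R$, and the trios by testing all triples.

b) The arrays show in constant time whether and where an arc lies on a stored path. This gives $i$, $S$, the blocks and the windows, and the pointers identify the tabulated children. A window is covered by a prefix and a suffix whose common length is a power of $2$. Thus two windows of equal length are compared through two pairs of names. □

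## 7. Computation of Joint Effects and Tolerances

### 7.1. The Query Algorithm

When a search leaves the table, we use its windows to split the unknown path. For a proper step $(i,S,d,I)$, let $q:=\lceil2^d/(2N)\rceil$. The *landmarks* of the step are the first vertex of its window and every $q$-th vertex of the window after it. A window has at most $2^{d+2}+2$ vertices, so a step has at most $8N+3$ landmarks.

**Lemma 7.** *Let $P$ be a path with at least two arcs. If $P$ and the window of a proper step $(i,S,d,I)$ have a common subpath with more than $2^d/N$ arcs, then a landmark of the step is an inner vertex of $P$.*

**Proof:** If $q=1$, both ends of a common arc are landmarks, and at least one of them is an inner vertex of $P$.

If $q\ge2$, then $x:=2^d/(2N)>1$. The common subpath has more than $2x-1>x$ inner vertices, and hence at least $q$. They are consecutive in the window, so one of them is a landmark. □

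A *query* consists of distinct vertices $s,t$, a set $E$ of at most $k$ arcs, and new costs for these arcs. The new cost $+\infty$ denotes removal. The algorithm maintains a set $\Lambda$ of vertices and a set $\Omega$ of $E$-records.

**Algorithm 1.**

1. Let $\Lambda$ consist of $s$, $t$ and the ends of the arcs in $E$. Let $\Omega:=\emptyset$.
2. For all distinct $u,v\in\Lambda$, traverse the $E$-records for $(u,v)$ from the root. Visit the children of a record only if that record is tabulated.
3. If some visited record is not tabulated and is apart from every member of $\Omega$ with the same pattern, add one such record to $\Omega$. Add the landmarks of all its proper steps to $\Lambda$, and return to Step 2.
4. Otherwise, form a graph $H$ on $\Lambda$. Include every arc of the changed instance with both ends in $\Lambda$. For every visited tabulated record whose candidate exists and avoids $E$, include an arc with the endpoints and the cost of this candidate.
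5. Return the optimal cost from $s$ to $t$ in $H$, or $+\infty$ if $H$ has no such path.

**Lemma 8.** *Algorithm 1 terminates in time $n^{O(1/L)}$.*

**Proof:** Consider the members of $\Omega$ with one fixed pattern. They are pairwise apart, by Step 3. They have a proper step, because they are not tabulated. Their windows at this step differ, so their paths $S$ at this step differ. Hence their signatures are distinct sets of the same cardinality, which is at most $2M^2$.

No three of these signatures form a sunflower, since the three records would then form a trio and be tabulated. There are at most $(M+1)(k(\lambda+1))^M$ patterns. By Theorem 1, it holds that:

$$|\Omega|\le(M+1)\,(k(\lambda+1))^M\,(2M^2)!\;2^{2M^2}=(\log n)^{O(M^2)}.$$

By Eq. (1), it follows that:

$$|\Lambda|\le2k+2+|\Omega|\,M\,(8N+3)=n^{O(1/L)}.$$

Step 2 is executed at most $|\Omega|+1$ times, and it visits at most $2|\Lambda|^2(\lambda+1)^M$ records each time. All ancestors of a visited record are tabulated, so its windows and landmarks are available from the table. By Lemma 6b), testing one record in Step 3 takes time $(|\Omega|+1)(\log n)^{O(1)}$. Step 5 takes time $O(|\Lambda|^3)$ by the Floyd–Warshall algorithm, with the operation given by the type of the cost function. The total is $n^{O(1/L)}$. □

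We can now prove the main result.

**Theorem 3.** *Let an admissible SPP instance of type $\sum$, $\prod$ or MAX on a directed graph with $n$ vertices be given, and let $1\le k\le(\log n)^{2/5}$. In time $n^{O(k)}$ one can build a table of $O(n^8)$ words with the following property.*

*For any distinct vertices $s,t$, and any removals and cost changes of at most $k$ arcs that leave the instance admissible, the new optimal cost from $s$ to $t$ can be computed exactly from the table in time*

$$2^{O\left(k^{2/5}(\log n)^{4/5}(\log\log n)^{1/5}\right)}.\tag{3}$$

*Both algorithms are deterministic, and the implied constants are absolute.*

**Proof:** The bounds follow from Lemmas 6 and 8 and the definition of $L$. It remains to show that Algorithm 1 returns the correct value.

Every walk in $H$ expands to a walk of the same cost in the changed instance. As that instance is admissible, so is $H$, and the returned value is at least the optimal cost.

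For the reverse inequality, we first show that, for $x,y\in\Lambda$, the path $P_E(x,y)$ is represented by a walk of the same cost in $H$ whenever it exists. Cut this path at all vertices of the final set $\Lambda$. By Lemma 1, each piece is a path $P=P_E(u,v)$ with $u,v\in\Lambda$ and with no inner vertex in $\Lambda$. If $P$ is a single arc, it belongs to $H$. Otherwise, let $\omega$ be the record given for $P$ by Lemma 5.

Assume that $\omega$ is not tabulated. Let $\omega'$ be the first record on the way from the root to $\omega$ that is not tabulated. Then $\omega'$ is visited in the last execution of Step 2. Since the algorithm proceeds to Step 4, the set $\Omega$ contains a record with the same pattern as $\omega'$ that has the same window at some proper step. The two steps have the same value of $d$ and hence the same landmarks, and these belong to $\Lambda$. By Lemmas 5b) and 7, one of them is an inner vertex of $P$. This is a contradiction.

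Hence $\omega$ and its ancestors are tabulated, and $\omega$ is visited. Its candidate $P$ avoids $E$ and gives an arc of $H$.

Finally, an optimal path from $s$ to $t$ in the changed instance consists of arcs of $E$ and of maximal subpaths avoiding $E$. These arcs of $E$ belong to $H$. Each of the subpaths has its endpoints $x,y$ in $\Lambda$ and costs at least as much as $P_E(x,y)$. Thus the returned value is at most the optimal cost. □

### 7.2. Applications to Tolerances

Let $S^\star$ be an optimal solution and $E\subseteq S^\star$. The *set upper tolerance* of $E$ is the supremum of $\sum_{e\in E}\alpha_e$ over all nonnegative cost increases $\alpha$ on $E$ that keep $S^\star$ optimal [13]. A branching algorithm needs tolerances in instances that it has already modified. The next two results provide them from the table of the original instance.

**Corollary 1.** *In the setting of Theorem 3, let the type be $\sum$. Let the arcs of a set $F$ be removed or given new costs so that the instance stays admissible. Let $S^\star$ be an optimal path from $s$ to $t$ in the changed instance, and let $E\subseteq S^\star$ with $|E\cup F|\le k$. Then the set upper tolerance of $E$ in the changed instance can be computed within the time bound (3).*

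**Proof:** For $A\subseteq E$, let $z(A)$ be the optimal cost in the changed instance after the removal of $A$. These values take at most $2^k$ queries.

Let $c'$ denote the changed costs. The path $S^\star$ stays optimal under $\alpha\ge0$ exactly if $\sum_{e\in E\setminus P}\alpha_e\le f_{c'}(P)-z(\emptyset)$ for every path $P$ from $s$ to $t$. As in the linear programming approach to set tolerances (cf. [12]), this is equivalent to

$$\sum_{e\in A}\alpha_e\le z(A)-z(\emptyset)\qquad\text{for all }A\subseteq E.$$

If $z(\{e\})=+\infty$ for some $e\in E$, the tolerance is infinite. Otherwise these constraints and $\alpha\ge0$ define a polytope, whose vertices can be enumerated in time $2^{O(k^2)}$. Since $k\le M$, the claim follows from Eq. (1). □

**Corollary 2.** *Let $S^\star$ be an optimal solution of an $n\times n$ LAP instance, and let $1\le k\le(\log n)^{2/5}$. There is a table of $O(n^8)$ words with the following property. After the costs of at most $k$ entries outside $S^\star$ have been increased, any single upper or lower tolerance with respect to $S^\star$ can be computed within the time bound (3).*

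**Proof:** Form a graph on the rows and columns. An entry $e\notin S^\star$ gives an arc of cost $c(e)$ from its row to its column. An entry $e\in S^\star$ gives an arc of cost $-c(e)$ in the opposite direction.

The assignments correspond to the collections of vertex-disjoint cycles, and the cost of a collection is the cost difference to $S^\star$. As $S^\star$ is optimal before and after the increases, no cycle is negative. By [13, Theorems 2a) and 5a)], the upper (lower) tolerance of $e$ is the least additional cost of an assignment that avoids (contains) $e$. It therefore equals the least cost of a cycle through the arc of $e$. This is the cost of that arc plus the optimal cost from its head to its tail, which takes one query. □

## 8. Conclusions and Future Work

For directed shortest paths, the joint effect of up to $(\log n)^{2/5}$ cost changes can be computed in subpolynomial time from a table whose size is a fixed polynomial. Only the construction time keeps an exponent that depends on the number of changes. The bounds are asymptotic, and the method is not intended as a practical implementation.

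The following questions remain open:

- Can the table be built in time $g(k)\,n^{O(1)}$ for some function $g$?
- For fixed $k$, can its size be made nearly quadratic and the query time polylogarithmic, as for $k\le2$?
- Does Theorem 3 extend to arbitrary cost changes in the LAP? Removing several entries of the optimal assignment leads to several disjoint alternating cycles, and the exchange argument of Lemma 2 does not apply to them.

## References

[1] Afek, Y., Bremler-Barr, A., Kaplan, H., Cohen, E., Merritt, M.: Restoration by Path Concatenation: Fast Recovery of MPLS Paths. Distrib. Comput. 15(4) (2002) 273-283.

[2] Bodwin, G.: New Results on Linear Size Distance Preservers. SIAM J. Comput. 50(2) (2021) 662-673.

[3] van den Brand, J., Saranurak, T.: Sensitive Distance and Reachability Oracles for Large Batch Updates. in: Proc. 60th FOCS 2019, pp. 424-435.

[4] Chechik, S., Cohen, S., Fiat, A., Kaplan, H.: $(1+\epsilon)$-Approximate $f$-Sensitive Distance Oracles. in: Proc. 28th SODA 2017, pp. 1479-1496.

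[5] Choudhary, K., Kumar, A., Saggi, L.: Sensitivity Oracles for Matroid Packing, Matroid Covering, and Matching Problems with Applications. arXiv:2609.01283 (2026).

[6] Demetrescu, C., Thorup, M., Chowdhury, R.A., Ramachandran, V.: Oracles for Distances Avoiding a Failed Node or Link. SIAM J. Comput. 37(5) (2008) 1299-1318.

[7] Dey, D., Gupta, M.: Nearly Optimal Fault Tolerant Distance Oracle. in: Proc. 56th STOC 2024.

[8] Duan, R., Pettie, S.: Dual-Failure Distance and Connectivity Oracles. in: Proc. 20th SODA 2009, pp. 506-515.

[9] Duan, R., Ren, H.: Maintaining Exact Distances under Multiple Edge Failures. in: Proc. 54th STOC 2022, pp. 1093-1101.

[10] Erdős, P., Rado, R.: Intersection Theorems for Systems of Sets. J. London Math. Soc. 35 (1960) 85-90.

[11] Goldengorin, B., Jäger, G., Molitor, P.: Tolerances Applied in Combinatorial Optimization. J. Comput. Sci. 2(9) (2006) 716-734.

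[12] Jäger, G., Panasenko, D.: Algorithms for Computing Set Tolerances: Theory, Computational Analysis and Applications. arXiv:2605.10542 (2026).

[13] Jäger, G., Turkensteen, M.: Extending Single Tolerances to Set Tolerances. Discrete Appl. Math. 247 (2018) 197-215.

[14] Karp, R.M., Miller, R.E., Rosenberg, A.L.: Rapid Identification of Repeated Patterns in Strings, Trees and Arrays. in: Proc. 4th STOC 1972, pp. 125-136.

[15] Shier, D.R., Witzgall, C.: Arc Tolerances in Shortest Path and Network Flow Problems. Networks 10(4) (1980) 277-291.

[16] Weimann, O., Yuster, R.: Replacement Paths and Distance Sensitivity Oracles via Fast Matrix Multiplication. ACM Trans. Algorithms 9(2) (2013), Article 14.
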